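# THE EXACT COMMUNICATION–REGRET TRADE-OFF FOR CAPACITY-CONSTRAINED α-FAIR MULTI-AGENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many bits $M$ agents must exchange to learn an α-fair assignment to $N$ arms of limited capacity. Consider a large system whose arms have equal capacities and are all full. We prove that a total budget of $b$ bits per agent–arm pair, with $2^b$ not an integer, gives minimax regret exponent $1/(2-2^{-\lfloor 2^b\rfloor})$. The exponent is $2/3$ below one bit per pair, drops to $4/7$ above one bit, and drops again at each logarithm of an integer. Our upper and lower bounds agree up to logarithmic factors in the horizon, the system size, the smallest optimal utility, and the worst one-round loss, which may be arbitrarily large. The algorithm uses a new protocol that turns dual prices into a reserve price for every pair, so that an agent only reports when each of its options is abandoned. For arbitrary capacities and weights, it attains the known centralized regret bound on every instance.

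## 1 INTRODUCTION

In multi-agent multi-armed bandits (MAMAB), agents learn the values of shared resources while using them. Servers, channels, and charging stations admit only a few users at a time, so agents must coordinate even to explore. Anonymous (2026) studies this problem with hard capacities and a weighted α-fair objective, and proves the centralized regret bound

$$\widetilde O\big(\Delta G_{\max}/\mu^*_{\min}+(\mu^*_{\min})^{1/2-\alpha}\sqrt{NT}\big). \tag{1}$$

Here $\mu^*_{\min}$ is the smallest utility in an optimal matching, $G_{\max}$ is the worst one-round loss, and $\Delta$ is the length of a schedule that samples all agent–arm pairs.

That work also gives a decentralized algorithm that reuses the dual prices of $O(\log\log T)$ auctions. Two questions remain. *First*, its guarantee for general instances contains a term $T/\mathrm{polylog}(T)$. Can rare coordination attain (1)? *Second*, counting auctions does not measure what the agents must disclose. With known values, prices lead to an optimal assignment after $\widetilde O(M+N)$ bits. How much more does learning require?

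We answer both questions. Suppose that $\mu^*_{\min}\ge u$ and $G_{\max}\le G$, and define the screening and learning terms

$$R_{\rm scr}\triangleq NG/u,\qquad R_{\rm lrn}\triangleq u^{1/2-\alpha}\sqrt{NT}.$$

In large saturated systems, the minimax regret with $bMN$ bits is, up to logarithmic factors,

$$\Phi_L\triangleq R_{\rm scr}+R_{\rm lrn}\Big(\frac{GT}{R_{\rm lrn}}\Big)^{1/(2^{L+1}-1)},\qquad L=\lfloor 2^b\rfloor. \tag{2}$$

| Bits per pair $b$ | $(0,1)$ | $(1,\log_2 3)$ | $(\log_2 3,2)$ | $(2,\log_2 5)$ | $b\to\infty$ |
|---|---|---|---|---|---|
| Exponent of $T$ | $2/3$ | $4/7$ | $8/15$ | $16/31$ | $1/2$ |

**Core Challenge: One bit must both eliminate and price an option.** The value of a pair depends on alternating cycles through the private data of other agents, and estimation errors accumulate along these cycles. A strict threshold on reduced costs can therefore delete an optimal pair. A threshold loose enough to be safe can cost a factor of $M$ in regret. Numerical estimates of all pairs do not fit in the budget. We construct a separate threshold for each pair, using $o(MN)$ bits in total.

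**Contributions.**

- **A decentralized algorithm.** Reserve-price elimination uses $\log_2L+o(1)$ bits per pair in large systems, for any capacities and weights (Theorem 1). A version that knows neither $u$ nor $G$ attains (1), with no gap or uniqueness assumption (Theorem 2).
- **A lower bound with the same thresholds.** Every protocol, however adaptive, needs $\log_2(L+1)-o(1)$ bits per pair to achieve regret $o(\Phi_L)$ (Theorem 3).
- **The trade-off.** These bounds give (2) (Theorem 4). In particular, raising the budget from $\widetilde O(M+N)$ to $0.99MN$ bits improves the regret by at most logarithmic factors.

**Related Works.** Kalathil et al. (2014) use auctions to learn a matching. Boursier et al. (2020) and Shi et al. (2021) send estimates to a leader through collisions. The latter attain the centralized utilitarian rate by refreshing a pair's statistic whenever its sample count doubles. Kim et al. (2025) reduce the number of oracle calls in centralized semi-bandits. These works do not give communication lower bounds. Wang et al. (2020) prove an $\Omega(M)$ lower bound for identical agents without capacities.

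Dobzinski et al. (2014) study communication for offline allocation. Blikstad et al. (2022) obtain near-linear protocols for bipartite matching by cutting planes; see also Vempala et al. (2020). Our Lemma 4 is their method, adapted to our setting.

The exponents $1/(2-2^{-L})$ and our epoch lengths come from bandits with $L+1$ batches (Perchet et al., 2016; Gao et al., 2019). They also arise under switching budgets (Simchi-Levi & Xu, 2019). Our model limits neither batches nor switches. The log-barrier exploration rule is also known (Foster et al., 2020; Qin & Zhang, 2026). The new ingredients are the reserve-price protocol and the recovery of private information from pull counts.

## 2 PROBLEM FORMULATION

Each agent–arm pair $e=(m,n)$, called an *edge*, has i.i.d. rewards in $[0,1]$ with unknown mean $\mu_e>0$. Arm $n$ has integer capacity $1\le C_n\le M$, and $\sum_nC_n\ge M$.

**Capacity-Constrained Matchings.** A matching gives every agent one arm and respects the capacities. Let $\mathcal P(\mathcal A)$ be the set of matchings within an edge set $\mathcal A$. For a matrix $z$ and a possibly fractional matching $x$, write $z(x)\triangleq\sum_ez_ex_e$, and let $\mathrm{OPT}(z)$ be its maximum over all matchings.

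By Kőnig's edge-coloring theorem, there is a *cover schedule* of $\Delta\triangleq\max\{N,\max_n\lceil M/C_n\rceil\}$ matchings containing every edge (Anonymous, 2026, Section 3.1).

**Weighted α-Fair Regret.** Fix $\alpha\ge1$. Let $U(x)=x^{1-\alpha}/(1-\alpha)$, or $U(x)=\ln x$ if $\alpha=1$. The weights $w_m>0$ sum to one, and $w_e$ denotes the weight of the agent of $e$. Put $F(p)\triangleq\sum_{e\in p}w_eU(\mu_e)$ and fix a maximizer $p^*$. Define

$$R(T)\triangleq\sum_{t\le T}\big(F(p^*)-F(p^t)\big),\quad \mu^*_{\min}\triangleq\min_{e\in p^*}\mu_e,\quad G_{\max}\triangleq F(p^*)-\min_pF(p).$$

The class $\mathcal V(u,G)$ consists of the instances with $G_{\max}\le G$ and with $\mu^*_{\min}\ge u$ for some optimal matching. A system is *saturated* if $C_n=C$, $M=CN$, and $w_m=1/M$. In that case $\Delta=N$.

**Communication.** Agents see only their own rewards. They share random coins and a blackboard. The coins and the history of the board determine which of three steps comes next:

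1. A designated agent writes a bit.
2. A *call for bids* is made. Each agent decides whether to respond, and the smallest responding index, or $0$, is written using $\lceil\log_2(M+1)\rceil$ bits.
3. The next round is played.

An agent's messages and actions may depend on the coins, the board, and its own rewards. The actions must form a matching in every round. Every bit on the board is charged, so timing and identities carry no free information. Computation is unrestricted.

Let $\mathcal R(B)$ be the minimax expected regret over $\mathcal V(u,G)$ among protocols that write at most $B$ bits on every run. We use the abbreviations

$$\ell\triangleq\max\{100,\lceil\log_2(MNT)\rceil\},\quad d\triangleq M+N,\quad \xi\triangleq\frac1{MT},\quad \tau\triangleq\frac{uT}{N}.$$

The notation $\widetilde O,\widetilde\Theta$ hides powers of $\ell$, and constants may depend on $\alpha$.

## 3 DECENTRALIZED ALGORITHM: RESERVE-PRICE ELIMINATION

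The algorithm explores for $L$ epochs and then commits. Between epochs, each agent announces which of its edges survive. The surviving sets are nested, so all announcements about an edge amount to one of $L$ symbols.

### 3.1 Reserve Prices

A *private matrix* has entries in $[-1,1]\cap\xi\mathbb Z$, with row $m$ known to agent $m$. The following proposition is our main tool.

**Proposition 1 (Reserve prices).** *Given a private matrix $z$ and a public $\gamma\in[1/T,1]$, the agents can publish a matrix $\theta$ using $O(MN\ell^{-1/4}+d\ell^3)$ bits, with the following guarantee. Fix any matrix $v\ge z$ with entries in $[-1,1]$, and any matching $p^*$ that is optimal for $v$ and satisfies $v(p^*)-z(p^*)\le\gamma$. With probability at least $1-3e^{-2\ell}$,*

$$\theta_e\le v_e\ \text{ for all }e\in p^*,\qquad z(p^*)-\theta(p^*)\le16\ell\gamma.$$

The first inequality makes it safe to discard an edge whose value is below its reserve price. The second allows the reserve prices to stand in for the values of the surviving edges.

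The protocol first finds near-optimal dual prices whose slack, on most edges, is not much smaller than that of the unknown optimal prices. It then reveals a few random rows and columns, which bound the price error of other edges through four-cycles. A counting argument shows that only $o(MN)$ edges lack suitable four-cycles. Appendix A gives the proof.

### 3.2 Elimination and Exploration

Assume $\tau\ge1$. Let $\Lambda\triangleq(u/4)^{1-\alpha}$, and normalize the utility by

$$\varphi(x)\triangleq\frac{U(\max\{x,u/4\})-U(u/4)}{\Lambda\ell}.$$

Since $xU'(x)\le\Lambda$ on $[u/4,1]$ and $\ln(4/u)\le\ell$, we have

$$0\le\varphi\le1,\qquad|\varphi(x)-\varphi(x')|\le|\ln(x/x')|\quad\text{on }(0,1]. \tag{3}$$

Given $s,r\ge1$, set $s_1\triangleq s$, $s_{q+1}\triangleq r\sqrt{s_q}$, and $\gamma_q\triangleq50\sqrt{\ell/s_q}$. Empirical means $\bar\mu_e$ use samples from the current epoch only.

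---

**Algorithm 1** Reserve-Price Elimination $(u,L,s,r)$

For $q=1,\dots,L$, stopping when the horizon ends:

1. **Explore.**
   - If $q=1$, repeat the cover schedule $\lceil36\ell s/u\rceil$ times. Agents privately form $\mathcal A_0=\{e:\bar\mu_e\ge u/2\}$. Set $\rho_e=\min\{1,2/\sqrt s\}$.
   - If $q\ge2$, play $T_q=\lceil Ns_q/u\rceil$ independent public draws from a distribution on $\mathcal P(\mathcal A_{q-1})$ with mean $x$. Set $\rho_e=\min\{1,17\sqrt{\ell/(uT_qx_e)}\}$.
2. **Estimate.** For $e\in\mathcal A_{q-1}$, let $z_e$ be $w_e\max\{0,\varphi(\bar\mu_e)-\rho_e\}$ rounded down to $\xi\mathbb Z$. Set $z_e=-1$ elsewhere. The widths $\omega_e=2w_e\rho_e+\xi$ are public.
3. **Commit.** If $q=L$, find an optimal matching for $z$ by Lemma 4, and play it in all remaining rounds.
4. **Price.** Obtain $\theta$ from Proposition 1 with $\gamma=\min\{1,\gamma_q\}$.
5. **Report.** Publish $\mathcal A_q=\{e\in\mathcal A_{q-1}:z_e+\omega_e\ge\theta_e\}$. Delete edges that lie in no member of $\mathcal P(\mathcal A_q)$. If no matching remains, play a fixed matching until the end.
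6. **Design.** With $\tilde v=\theta-\omega$ and $g_q=17\ell\gamma_q$, set
$$x=\arg\max_{x'\in\operatorname{conv}\mathcal P(\mathcal A_q)}\Big\{\tilde v(x')+\frac{g_q}{N}\sum_{e\in\mathcal A_q}w_e\ln x'_e\Big\}.$$

---

### 3.3 Regret and Communication Upper Bounds

**Theorem 1.** *Let the capacities and weights be arbitrary, and suppose $s_{L+1}\ge\tau\ge1$. Algorithm 1 always writes at most*

$$MN\log_2L+O\big(L(MN\ell^{-1/4}+d\ell^3)\big) \tag{4}$$

*bits, and only $O(d\ell^2)$ bits if $L=1$. On every instance with $\mu^*_{\min}\ge u$,*

$$\mathbb E[R(T)]=O\big(\ell\Delta G_{\max}s/u+L\ell^{5/2}Nu^{-\alpha}r\big).$$

**Theorem 2.** *Let $\alpha>1$. There is a protocol, knowing neither $\mu^*_{\min}$ nor $G_{\max}$, whose expected regret satisfies (1) on every instance. It writes at most (4) bits, with $L=\lceil\log_2\log_2(4T)\rceil$. With probability $1-O(1/T)$, it communicates after only $O(\log\log T+\log(1/\mu^*_{\min}))$ of the rounds.*

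The constants in Theorem 1 do not depend on $w$. Those in Theorem 2 may, as in the centralized bound (1). Both theorems are proved in Appendix B.

## 4 LOWER BOUND AND THE EXACT TRADE-OFF

Throughout this section, the system is saturated, $u\le1/6$, $G\ge2u^{1-\alpha}$, and $T\ge N/u$.

**Theorem 3.** *For each $\delta\in(0,1)$ there is $c=c(\alpha,\delta)>0$ such that, for all $N\ge1/c$ and $L\ge1$,*

$$B<(1-\delta)MN\log_2(L+1)\quad\Longrightarrow\quad\mathcal R(B)\ge c\,\Phi_L.$$

We outline the argument here and prove it in Appendix C.

**Step 1: Actions are public.** When all slots are full, the other agents' actions force each agent's action. It follows that the board and the coins determine every pull count.

**Step 2: Pull counts reveal labels.** Give each edge one of $L+1$ random quality labels, and hide a few slightly better edges. An edge must be pulled often enough to test whether it is a hidden edge, but not so often that its own loss is large. We choose the qualities so that the resulting ranges of pull counts are disjoint.

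**Step 3: Counting information.** With small regret, almost every label can be read from the board. Fano's inequality then gives the bound.

**Theorem 4 (Exact trade-off).** *Fix $b>0$ with $2^b\notin\mathbb N$. For all sufficiently large $N$ with $N\ge\ell^4$,*

$$\mathcal R(bMN)=\widetilde\Theta\big(\Phi_{\lfloor2^b\rfloor}\big).$$

*Proof.* Let $L=\lfloor2^b\rfloor$. Since $b<\log_2(L+1)$, Theorem 3 gives the lower bound. Since $b>\log_2L$, the cost (4) is eventually below $bMN$. Define

$$\Gamma\triangleq Gu^{\alpha-1},\qquad r\triangleq\sqrt\tau\,(\Gamma\sqrt\tau)^{1/(2^{L+1}-1)},\qquad\text{so that}\quad\Phi_L=Nu^{-\alpha}(\Gamma+r). \tag{5}$$

Starting from $s_1=r/\Gamma$, the recursion $s_{q+1}=r\sqrt{s_q}$ gives

$$s_q=r^2(r\Gamma)^{-2^{1-q}},\qquad s_{L+1}=\tau. \tag{6}$$

Thus Theorem 1 applies with $s=\max\{1,r/\Gamma\}$, and it gives regret $\widetilde O(\Phi_L)$. □

**Remark 1 (The centralized rate).** Suppose also that $R_{\rm scr}\le R_{\rm lrn}$, $M\le T$, and $\tau\ge T^{\Omega(1)}$. For any fixed $A\ge3$, the least budget achieving regret $\ell^AR_{\rm lrn}$ is $(1+o(1))MN\log_2\log\log T$. For sufficiency, take $L=\lceil\log_2\log_2T\rceil$ in the preceding proof. For necessity, take $L=\lfloor\frac12\log_2\log_2T\rfloor$ in Theorem 3, which gives $\Phi_L/R_{\rm lrn}\ge2^{\Omega(\sqrt{\log T})}$.

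**Remark 2 (Utilitarian welfare).** For $\alpha=0$, unrestricted means, and $T\ge6N$, the same proofs give minimax regret $\widetilde\Theta\big(N(T/N)^{1/(2-2^{-L})}\big)$ in Theorem 4. For the upper bound, replace each reward $X$ by $(1+X)/2$ and take $u=1/2$ and $\Lambda=\Gamma=1$. For the lower bound, take $u=\epsilon=1/6$ and $\Gamma=1$ in Appendix C.2.

## 5 CONCLUSION

Learning an assignment requires much more communication than computing one, and the optimal regret exponent changes only when the budget per pair crosses the logarithm of an integer. Our lower bound concerns saturated systems with many arms. The thresholds with spare capacity and the behavior exactly at a threshold remain open. It is also open whether the upper bound holds without calls for bids, which we use only in Lemma 4.

## A OMITTED PROOFS IN SECTION 3.1

### A.1 Preliminaries

**Lemma 1 (Standard Chernoff bounds).** *Let $X$ be a sum of independent $[0,1]$-valued variables. Then:*

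- *$\mathbb P(X\le t/2)\le e^{-t/8}$ for $0\le t\le\mathbb EX$;*
- *$\mathbb P(X\ge2t)\le e^{-t/3}$ for $t\ge\mathbb EX$;*
- *$\mathbb P(|X-\mathbb EX|\ge\epsilon\mathbb EX)\le2e^{-\epsilon^2\mathbb EX/3}$ for $0\le\epsilon\le1$.*

For a matrix $\sigma$ and edges $e=(m,n)$ and $f=(m',n')$, define

$$\sigma^f(e)\triangleq\max\{\sigma(m,n'),\sigma(m',n'),\sigma(m',n)\}.$$

Call $e$ *poor* if fewer than $24MN/\ell$ edges $f$ satisfy $\sigma^f(e)\le\sigma(e)$.

**Lemma 2 (Few poor edges).** *Every matrix has at most $5MN\ell^{-1/3}$ poor edges.*

*Proof.* Let the poor edges have density $\beta$. Two applications of Cauchy–Schwarz give the classical four-cycle bound: at least $\beta^4M^2N^2$ tuples $(m,n,m',n')$, with repetitions allowed, have all four edges poor. By symmetry, $(m,n)$ has the largest $\sigma$-value in at least a quarter of them. Each poor edge plays this role in fewer than $24MN/\ell$ tuples. Hence $\beta^4/4\le24\beta/\ell$, and $\beta\le5\ell^{-1/3}$. □

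For prices $y=(a,\lambda)\in\mathbb R^M\times\mathbb R_{\ge0}^N$, write $y_{mn}\triangleq a_m+\lambda_n$ and $\mathrm{cost}(y)\triangleq\sum_ma_m+\sum_nC_n\lambda_n$. Every matching $p$ has $\sum_{e\in p}y_e\le\mathrm{cost}(y)$. We say that $y$ *dominates* $z$ if $y_e\ge z_e$ for every edge.

**Lemma 3 (Bounded optimal prices).** *Every matrix $z$ with entries in $[-1,1]$ is dominated by some $y\in[-1,1]^M\times[0,2]^N$ of cost $\mathrm{OPT}(z)$. Moreover, $y_e=z_e$ on every optimal matching.*

*Proof.* Linear programming duality gives dominating prices of cost $\mathrm{OPT}(z)$. Subtract $\min_n\lambda_n$ from every $\lambda_n$ and add it to every $a_m$. Next, lower each $a_m$ to $\max_n(z_{mn}-\lambda_n)$, which lies in $[-1,1]$. Finally, cap each $\lambda_n$ at $2$. These operations preserve domination and do not raise the cost. The last claim is complementary slackness. □

### A.2 Offline Optimization

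Let $\mathcal Y\triangleq[-1,2]^M\times[0,3]^N$.

**Lemma 4 (Cutting planes).** *Let $z$ be a private matrix.*

*(a) Let $\mathcal K\subseteq\mathcal Y$ be a public compact convex set, and let $\Psi$ be a public differentiable concave function on it. Let $\mathcal D$ be the set of points of $\mathcal K$ that dominate $z$. Suppose that $\mathcal D$ contains a cube of side $h\le1$ and that $\Psi$ varies by at most $V$ on $\mathcal D$. For $0<\epsilon\le V$, the agents can find an $\epsilon$-maximizer of $\Psi$ on $\mathcal D$ with $O(d\ell\log(3V/(h\epsilon)))$ bits.*

*(b) The agents can find $\mathrm{OPT}(z)$ and an optimal matching with $O(d\ell^2)$ bits.*

*Proof.* (a) Maintain a public convex set, initially $\mathcal K$. At its centroid $y$, call for an agent that has an edge with $y_e<z_e$.

- If there is one, it writes $e$ and $z_e$, and the set is cut by $y'_e\ge z_e$.
- Otherwise, record $y\in\mathcal D$ and cut by $\nabla\Psi(y)\cdot(y'-y)\ge0$. If the gradient vanishes, then $y$ is optimal and we stop.

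Each step costs $O(\ell)$ bits. By Grünbaum (1960), a halfspace whose interior misses the centroid retains at most a $1-1/e$ fraction of the volume. After $O(d\log(3V/(h\epsilon)))$ steps, the volume is therefore below $(h\epsilon/V)^d$.

Shrink $\mathcal D$ by the factor $\epsilon/V$ toward a maximizer. The resulting set has volume at least $(h\epsilon/V)^d$, and by concavity it consists of $\epsilon$-maximizers. One of its points has been removed, necessarily by a gradient cut. The point recorded at that cut is at least as good. We return the best recorded point.

(b) Apply (a) with $\mathcal K=\mathcal Y$, $\Psi=-\mathrm{cost}$, $h=1$, $V=6MN$, and $\epsilon=\xi/2$, obtaining $y$. Let $z'\le z$ be the public matrix that equals $z$ on revealed edges and $-1$ elsewhere. The same run is a valid run on $z'$. By Lemma 3,

$$\mathrm{OPT}(z)\le\mathrm{cost}(y)\le\mathrm{OPT}(z')+\xi/2.$$

Both optima lie in $\xi\mathbb Z$, so they are equal. Any matching optimal for $z'$ is then optimal for $z$. □

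### A.3 Proof of Proposition 1

Let $y^*$ be the prices that Lemma 3 gives for $v$. They are used only in the analysis. Define

$$h\triangleq\frac{\gamma}{2MN},\qquad\sigma_y(e)\triangleq y_e-z_e+\frac\gamma M,$$

$$\mathcal D\triangleq\{y\in\mathcal Y:\ y\text{ dominates }z,\ \mathrm{cost}(y)\le\mathrm{OPT}(z)+\gamma\}.$$

Raising every coordinate by at most $h$ raises the cost by at most $\gamma$. Hence Lemma 3 shows that $\mathcal D$ contains a cube of side $h$. Also $y^*\in\mathcal D$, because $v\ge z$ and $\mathrm{cost}(y^*)=v(p^*)\le z(p^*)+\gamma$. On $\mathcal D$, all slacks $\sigma_y(e)$ lie in $[\gamma/M,7]$.

**Step 1: Finding prices with large slacks.** The agents compute $\mathrm{OPT}(z)$. They publicly draw $k=4d\ell^2$ independent uniform edges and reveal $z$ on them. Let $\Psi(y)$ be the sample average of $\ln\sigma_y(f)$.

Apply Lemma 4(a), where $\mathcal K$ imposes the cost bound and domination on the sampled edges, $V=\ln(7MT)$, and $\epsilon=1/\ell$. This gives a $1/\ell$-maximizer $y^0\in\mathcal D$. Round its coordinates up to $h\mathbb Z$ to obtain $\bar y$, and put $\sigma\triangleq\sigma_{\bar y}\ge\sigma_{y^0}$. Since $\mathrm{OPT}(z)\le v(p^*)\le z(p^*)+\gamma$,

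$$\sum_{e\in p^*}\sigma(e)\le\mathrm{cost}(\bar y)-z(p^*)+\gamma\le4\gamma. \tag{7}$$

Call an edge $f$ *bad* if $\sigma_{y^*}(f)>3\ell\sigma(f)$, and let $\beta$ be the fraction of the sample that is bad. Consider $y'=(1-1/\ell)y^0+y^*/\ell\in\mathcal D$. The ratio $\sigma_{y'}/\sigma_{y^0}$ is at least $1-1/\ell$ everywhere, and at least $3$ on bad edges. Therefore

$$1/\ell\ge\Psi(y')-\Psi(y^0)\ge\beta\ln3+\ln(1-1/\ell)\ge\beta-2/\ell,$$

so $\beta\le3/\ell$.

There are at most $(8MNT)^d\le e^{d\ell}$ possible grid points $\bar y$. Fix one for which more than a $6/\ell$ fraction of all edges are bad. By Lemma 1, its sample fraction is at most $3/\ell$ with probability at most $e^{-3d\ell}$. A union bound shows that, except with probability $e^{-2\ell}$, at most a $6/\ell$ fraction of all edges are bad.

**Step 2: Revealing landmarks.** Draw $\ell^2$ fresh independent uniform edges, called landmarks. Reveal the row and the column of $z$ through each. For every edge $e$, let $\hat\sigma(e)$ be the $12\ell$-th smallest value of $\sigma^f(e)$ over landmarks $f$. This number is public.

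By Lemma 1, each of the following statements fails with probability at most $e^{-2\ell}$:

- Fewer than $12\ell$ landmarks are bad. Their expected number is at most $6\ell$.
- Every edge that is not poor for $\sigma$ has $\hat\sigma(e)\le\sigma(e)$. Such an edge has at least $24\ell$ suitable landmarks in expectation, and $MNe^{-3\ell}\le e^{-2\ell}$.

**Step 3: Setting reserve prices.** Call $e$ *exceptional* if $\hat\sigma(e)>\sigma(e)$. Its agent can check this condition. Each agent writes its number of exceptional edges. If the total $K$ exceeds $5MN\ell^{-1/3}$, the protocol stops with an arbitrary $\theta$. By Lemma 2, this does not happen on the events above.

Otherwise, each agent identifies its exceptional set by its index among the subsets of that size. It also writes $\lceil\log_2\sigma(e)\rceil$, one of $O(\ell)$ values, for each member. Define

$$\theta_e\triangleq\begin{cases}\bar y_e-2^{\lceil\log_2\sigma(e)\rceil},&e\text{ exceptional},\\ \bar y_e-4\ell\hat\sigma(e),&\text{otherwise}.\end{cases}$$

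Steps 1 and 2 cost $O(d\ell^3)$ bits. Step 3 costs at most

$$O(M\ell)+\log_2\binom{MN}{K}+O(K\log\ell)=O(M\ell+MN\ell^{-1/4}).$$

**Step 4: Verifying the guarantees.** In both cases, $z_e-\theta_e\le4\ell\sigma(e)$. Together with (7), this gives $z(p^*)-\theta(p^*)\le16\ell\gamma$.

If $e$ is exceptional, then $\theta_e\le\bar y_e-\sigma(e)\le z_e\le v_e$. Now let $e=(m,n)\in p^*$ be non-exceptional. Some landmark $f=(m',n')$ is not bad and has $\sigma^f(e)\le\hat\sigma(e)$. Put $\phi\triangleq y^*-\bar y$. Then $\phi\ge-\sigma$ on every edge, and $\phi_f\le3\ell\sigma(f)$. Since $\phi$ is a sum of a row term and a column term,

$$\phi_{mn}=\phi_{mn'}+\phi_{m'n}-\phi_{m'n'}\ge-(2+3\ell)\hat\sigma(e)\ge-4\ell\hat\sigma(e).$$

Hence $\theta_e\le y^*_e=v_e$. □

## B OMITTED PROOFS IN SECTION 3.3

### B.1 Proof of Theorem 1

**Step 1: Communication.** Suppose an agent reports $k_q$ edges after epoch $q$, and put $k_0=N$. It writes $k_q$ and the index of its set among the $k_q$-subsets of its previous report. The first report is coded as a subset of all $N$ arms.

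The product $\prod_{q=1}^{L-1}\binom{k_{q-1}}{k_q}$ is a multinomial coefficient with $L$ parts, so it is at most $L^N$. All reports thus cost $MN\log_2L+O(LM\ell)$ bits. Proposition 1 and Lemma 4(b) account for the remaining bits.

**Step 2: High-probability events.** By Lemma 1, if every edge has at least $18\ell/\beta$ samples, then except with probability $MNe^{-3\ell}$,

$$\{e:\mu_e\ge2\beta\}\subseteq\{e:\bar\mu_e\ge\beta\}\subseteq\{e:\mu_e>\beta/2\}. \tag{8}$$

With $\beta=u/2$, this shows that $p^*\subseteq\mathcal A_0$ and that all means in $\mathcal A_0$ exceed $u/4$.

Consider an edge with mean at least $u/4$ and $j$ samples. Lemma 1 with relative error $6\sqrt{\ell/(uj)}$, together with (3), gives

$$|\varphi(\bar\mu_e)-\varphi(\mu_e)|\le\min\{1,12\sqrt{\ell/(uj)}\}$$

except with probability $2e^{-3\ell}$. The claim is trivial when that relative error exceeds $1/2$. In epoch 1, the right side is at most $\rho_e$.

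In later epochs, the schedule is independent of the epoch's rewards. If $\rho_e<1$, then $T_qx_e>289\ell$, so $j\ge T_qx_e/2$ except with probability $e^{-3\ell}$. The error is again at most $\rho_e$.

These events and that of Proposition 1 fail with probability $O(e^{-2\ell})=O(T^{-2})$ per epoch. At most $T$ epochs are completed, so rounds after the first failure contribute $O(G_{\max})$ expected regret. Below we consider completed epochs in which no failure has yet occurred.

**Step 3: Safe elimination.** Assume inductively that $p^*\subseteq\mathcal A_{q-1}$. Set $v_e=w_e\varphi(\mu_e)$ on $\mathcal A_{q-1}$ and $v_e=-1$ elsewhere. For $p\in\mathcal P(\mathcal A_{q-1})$,

$$F(p^*)-F(p)=\Lambda\ell\,\big(v(p^*)-v(p)\big). \tag{9}$$

Any other matching has negative value under both $v$ and $z$, whereas $z(p^*)\ge0$. In particular, $p^*$ is optimal for $v$.

By Step 2, $z_e\le v_e\le z_e+\omega_e$ on $\mathcal A_{q-1}$. We also maintain the invariant

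$$\omega(p^*)\le\gamma_q. \tag{10}$$

A completed epoch has $s_q\le T$. Thus (10) holds for $q=1$, where $\omega(p^*)\le4/\sqrt s+1/T$.

Since $v(p^*)-z(p^*)\le\min\{1,\gamma_q\}$, Proposition 1 applies for $q<L$. Each $e\in p^*$ satisfies $\theta_e\le v_e\le z_e+\omega_e$, so $p^*\subseteq\mathcal A_q$. Moreover,

$$\tilde v\le z\le v\ \text{ on }\mathcal A_q,\qquad v(p^*)-\tilde v(p^*)\le(16\ell+2)\gamma_q\le g_q. \tag{11}$$

**Step 4: The exploration design.** Every edge of $\mathcal A_q$ lies in a matching, so the maximizer $x$ is positive on $\mathcal A_q$. First-order optimality in the direction of $p^*$ gives

$$\tilde v(p^*)-\tilde v(x)+\frac{g_q}N\Big(\sum_{e\in p^*}\frac{w_e}{x_e}-\sum_{e\in\mathcal A_q}w_e\Big)\le0.$$

The last sum is at most $N$. Using (11), we obtain

$$\big(v(p^*)-v(x)\big)+\frac{g_q}N\sum_{e\in p^*}\frac{w_e}{x_e}\le2g_q. \tag{12}$$

Both terms are nonnegative. By Cauchy–Schwarz, $\sum_{e\in p^*}w_e/\sqrt{x_e}\le\sqrt{2N}$. The widths of the next epoch therefore satisfy

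$$\omega(p^*)\le34\sqrt{\frac{2N\ell}{uT_{q+1}}}+\frac1T\le\gamma_{q+1}.$$

This proves (10) for $q+1$.

**Step 5: Summing the regret.** Epoch 1 costs $O(\ell\Delta G_{\max}s/u)$. By (9) and (12), epoch $q+1$ has expected regret at most

$$2\Lambda\ell g_qT_{q+1}=O\big(\ell^{5/2}Nu^{-\alpha}s_{q+1}/\sqrt{s_q}\big)=O(\ell^{5/2}Nu^{-\alpha}r).$$

The committed matching $p$ has $z(p)\ge z(p^*)\ge0$, so it lies in $\mathcal P(\mathcal A_{L-1})$. It also satisfies $v(p)\ge z(p^*)\ge v(p^*)-\gamma_L$. Since $T\le Ns_{L+1}/u$, its total regret is at most $\Lambda\ell\gamma_LT=O(\ell^{3/2}Nu^{-\alpha}r)$. □

### B.2 Proof of Theorem 2

For $\beta=1/2,1/4,\dots$, repeat the cover schedule $\lceil18\ell/\beta\rceil$ times. Then apply Lemma 4(b) to the indicator matrix of $\{e:\bar\mu_e\ge\beta\}$, and stop when this set contains a matching. At most $\ell$ stages fit in the horizon, so the search costs $O(d\ell^3)$ bits.

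With probability $1-O(1/T)$, (8) holds at every stage. In that case the search never goes below $\beta=\mu^*_{\min}/4$, and it lasts $O(\ell\Delta/\mu^*_{\min})$ rounds.

When the search stops, $F(p^*)\ge U(\beta/2)$. All terms of $F(p^*)$ are negative, so $w_eU(\mu_e)\ge U(\beta/2)$ for each $e\in p^*$. Put $W=(\min_mw_m)^{1/(\alpha-1)}$ and $u=W\beta/2$. Then

$$W\mu^*_{\min}/8\le u\le\mu^*_{\min}.$$

If $T<N/u$, any fixed matching has regret at most $NG_{\max}/u$. Otherwise, run Algorithm 1 for the remaining rounds with $s=1$, $r=2\sqrt\tau$, and the stated $L$. Since $s_{L+1}=(4\tau)^{1-2^{-L}}\ge\tau$, Theorem 1 gives (1). Communication occurs only at the ends of stages and epochs. □

## C OMITTED PROOFS IN SECTION 4

Use $\Gamma$ and $r$ from (5). Appendix C.1 proves regret $\Omega(Nu^{-\alpha}\Gamma)$ for every budget. Appendix C.2 proves regret $\Omega(Nu^{-\alpha}r)$ under the budget of Theorem 3 when $r\ge\Gamma$. Together they imply Theorem 3.

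### C.1 The Screening Term

Assume $N\ge100$. Choose $\epsilon\in(0,u)$ with $U(u)-U(\epsilon)=G$. Draw a uniform matching $\pi$. Give its edges Bernoulli mean $u$, and all other edges mean $\epsilon$. Every such instance belongs to $\mathcal V(u,G)$.

A reward on $e$ can be generated as $X\vee(X'\wedge\mathbf 1\{e\in\pi\})$. Here $X$ and $X'$ are independent Bernoulli variables, indexed by agent and round, with means $\epsilon$ and $(u-\epsilon)/(1-\epsilon)\le u$. A simulation of the protocol needs to query whether $e\in\pi$ only when $X'=1$.

Simulate $t=\lfloor N/(400u)\rfloor\le T$ rounds, and then query each agent's most frequently played edge. Repeated queries are omitted. By Markov's inequality, with probability at least $3/4$ the variables $X'$ allow at most $Q=\lfloor MN/50\rfloor$ queries in total. Fix such variables and all other randomness except $\pi$.

Let $k=\lceil M/2\rceil$. Any $k$ given edges lie in $\pi$ with probability at most $C^k(M-k)!/M!\le(e/N)^k$. The positions of the first $k$ positive answers determine the edges queried at those positions. Hence the probability of at least $k$ positive answers is at most

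$$\binom Qk(e/N)^k\le(e^2/25)^k\le1/4.$$

So with probability at least $1/2$, at least half of the agents spend at least $t/2$ rounds outside $\pi$. The expected regret is at least $Gt/8=\Omega(NG/u)$. □

### C.2 The Communication Term

**Lemma 5 (Actions are public).** *In a saturated system with Bernoulli means in $(0,1)$, the coins and the board almost surely determine every played matching.*

*Proof.* Give each agent a finite binary table listing the rewards of its successive pulls of each arm. Every profile of tables has positive probability. Hence, for almost every value of the coins, the protocol is feasible on all profiles. Fix such coins.

The profiles consistent with a given board history form a product set. Indeed, a written bit restricts one agent's table. The outcome of a call restricts each of several agents' tables separately.

Consider the product set just before a round, and two profiles in it that differ only for agent $m$. All other agents act identically on the two profiles, and they leave exactly one free slot. Agent $m$ must therefore act identically too. Changing one table at a time shows that the matching is constant on the product set. □

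Assume $r\ge\Gamma$, and take $1\le s_1\le\dots\le s_{L+1}=\tau$ from (6). Put $\eta_0=\Gamma$ and $\eta_j=s_j^{-1/2}$ for $1\le j\le L$. Then

$$\eta_js_{j+1}=r\qquad(0\le j\le L). \tag{13}$$

Fix a constant $\kappa\le1/12$, to be chosen from $\delta$, and assume $N\ge1/\kappa$.

**Step 1: The random instance.** Let $k=\lceil\kappa N\rceil$. Designate $k$ arms and $Ck$ agents as *flexible*, and call the others *ordinary*. Give each ordinary agent an ordinary *home* arm, with $C$ agents per home. A *test edge* joins an ordinary agent to an ordinary arm other than its home. The set $\mathcal E$ of test edges satisfies

$$|\mathcal E|=C(N-k)(N-k-1)\ge(1-5\kappa)MN\ge MN/2.$$

All other edges have mean $2u$. Each test edge independently receives a uniform label $J_e\in\{0,\dots,L\}$. Independently of the labels, each is a *needle* with probability $\kappa^2/N$. Choose $\epsilon$ with $U(3u)-U(\epsilon)=G$. Since $G\ge2u^{1-\alpha}$, we have $\epsilon\in(0,u)$. Rewards are independent Bernoulli variables, and test edges have means

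$$\mu_e=\begin{cases}2u+u\eta_L,&e\text{ is a needle},\\ 2u,&\text{otherwise, if }J_e=L,\\ 2u-u\eta_{J_e},&\text{otherwise, if }1\le J_e<L,\\ \epsilon,&\text{otherwise, if }J_e=0.\end{cases}$$

Put $g=3^{-\alpha}u^{1-\alpha}$. Relative to $U(2u)$, every needle gains the same amount, which is at least $g\eta_L$. A non-needle with label $j<L$ loses at least $g\eta_j$. For $j=0$ this holds because the loss is at least $G/2$. The other bounds follow from $U'\ge(3u)^{-\alpha}$ on $(0,3u]$.

**Step 2: Decomposing the regret.** Suppose there are at most $Ck$ needles. Take a largest partial matching of needles, and send the remaining ordinary agents home. Relieve overloaded arms by moving at most $Ck$ of these home agents to flexible arms. Fill all remaining slots with flexible agents.

The resulting matching has as many needles as possible and no losses, so it is optimal. In particular, the instance belongs to $\mathcal V(u,G)$.

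Call a test edge $e$ *free* if, among needles other than $e$,

- none belongs to its agent,
- fewer than $C$ belong to its arm, and
- there are fewer than $Ck$ in total.

This event depends only on the other edges. By Markov's inequality, it fails with probability at most $2\kappa^2+\kappa$. If some edge is free, there are at most $Ck$ needles.

All free needles can be added to any partial matching of needles. So each free needle missing from a played matching lowers its needle count below the maximum by at least one more. Writing $N_e$ for the number of pulls of $e$, we obtain

$$\frac MgR(T)\ge\sum_{e\text{ free needle}}\eta_L(T-N_e)+\sum_{\substack{e\text{ free non-needle}\\J_e<L}}\eta_{J_e}N_e. \tag{14}$$

Suppose the expected regret is at most $\kappa^3gNr/(4u)$ throughout $\mathcal V(u,G)$. The right side of (14) vanishes on instances with more than $Ck$ needles. Hence, for a uniformly random test edge $e$, its expected contribution to (14) is at most $\kappa^3r/(2u)$. All probabilities below include this choice of $e$.

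**Step 3: Decoding the labels.** Define

$$n_j\triangleq\kappa^2s_j/u\quad(1\le j\le L),\qquad\hat J_e\triangleq|\{j:N_e>n_j\}|.$$

Suppose a free non-needle has $\hat J_e>J_e$. Then it contributes more than $\eta_{J_e}n_{J_e+1}=\kappa^2r/u$ to (14), by (13). This event therefore has probability at most $\kappa/2$.

To bound underestimates, we first consider needles. By (13), $(\kappa^2/N)\eta_LT/2=\kappa^2r/(2u)$. The first sum in (14) thus gives

$$\mathbb P(e\text{ free},\ N_e\le T/2\mid e\text{ needle})\le\kappa. \tag{15}$$

Fix $j\ge1$, the edge $e$, the coins, and the types and reward tables of all other edges. The event $\{N_e\le n_j\}$ then depends only on the first $\lfloor n_j\rfloor$ rewards of $e$. The means of a needle and of a label-$j$ edge lie in $[u,1/2]$ and differ by at most $2u\eta_j$. Their Bernoulli relative entropy is at most $8u\eta_j^2$. By Pinsker's inequality, the two laws of those rewards are within total variation distance $\sqrt{4un_j\eta_j^2}=2\kappa$.

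Since $n_j\le\kappa^2T/N\le T/2$, (15) yields

$$\mathbb P(e\text{ free},\ N_e\le n_j\mid e\text{ non-needle},\ J_e=j)\le3\kappa.$$

Thus $e$ is a free non-needle with $\hat J_e<J_e$ with probability at most $3\kappa$. Finally, $e$ is a needle or is not free with probability at most $3\kappa^2+\kappa\le2\kappa$. Adding the three cases gives $\mathbb P(\hat J_e\ne J_e)\le6\kappa$.

**Step 4: Counting bits.** Let $\Pi$ be the final board. Given the coins, its possible values form a prefix-free set, so its entropy is at most $B$. By Lemma 5, it determines every $\hat J_e$. The labels are independent and uniform. Fano's inequality and the concavity of the binary entropy $h_2$ therefore give

$$B\ge I\big((J_e)_{e\in\mathcal E};\Pi\mid\text{coins}\big)\ge(1-5\kappa)\big(1-6\kappa-h_2(6\kappa)\big)MN\log_2(L+1).$$

Choose $\kappa=\kappa(\delta)$ so that the product of the first two factors is at least $1-\delta$. This contradicts the assumed budget. Hence some instance in $\mathcal V(u,G)$ has expected regret greater than $\kappa^33^{-\alpha}Nu^{-\alpha}r/4$, which completes the proof of Theorem 3. □
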